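\documentclass[12pt, leqno]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\operatorname{P}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eg}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

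\begin{document}

\title{Sharp approximation rates for the smoothed periodogram estimator
of the long-run variance of nonlinear time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Characiejus, Kokoszka and Meng proved that the average of the first $m$
periodogram ordinates of a Bernoulli shift with four moments is
asymptotically normal if $m\to\infty$ and $m=o(n^{4/5})$. With the same
moments and a weaker dependence condition, we show that its Kolmogorov
distance from a scaled $\chi^2_{2m}$ law is at most $C(m/n+m^{5/2}/n^2)$
for all $1\le m<n/2$. A Berry--Esseen bound of order
$m^{-1/2}+m^{5/2}/n^2$ and an Edgeworth expansion follow. No density or
Cram\'er condition is assumed. Every term in the two bounds is attained,
and both bounds fail with fewer than four moments. The results are applied
to confidence bounds for the long-run variance.
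\end{abstract}

\section{Introduction}\label{s:int}

Many nonlinear time series models can be written as Bernoulli shifts,
\begin{equation}\label{e:shift}
X_t=g(\eg_t,\eg_{t-1},\ldots),\qquad t\in\Z,
\end{equation}
with independent and identically distributed (iid) innovations $\eg_t$.
Their memory is conveniently measured by resampling innovations, as in the
physical dependence of \citet{wu} and the approximability of \citet{hk}.
Inference about the mean of such a series requires an estimate of the
long-run variance $2\pi f(0)$, where $f$ is the spectral density. Central
limit theorems for lag window estimators of $f$ were obtained in this
framework by \citet{sw} and \citet{lw}.

Our subject is the average of the periodogram over the $m$ lowest Fourier
frequencies,
\begin{equation}\label{e:Qn}
Q_n=\frac1m\sum_{j=1}^m I_n(\omega_j).
\end{equation}
For fixed $m$, its chi-square limit goes back to \citet{brillinger}. For
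growing $m$, linear processes are treated by \citet{gk}. \citet{ckm}
extended the theory to \eqref{e:shift}. Their main result, Theorem~1, states
that
\begin{equation}\label{e:clt}
\frac{\sqrt m}{f(0)}\,[Q_n-f(0)]\xrightarrow{d}\mathcal N(0,1)
\end{equation}
if $m\to\infty$, $m=o(n^{4/5})$, and the series is approximable in $L^4$ at
a polynomial rate with exponent $\eta>3$. It gives no rate of convergence.

Finer distributional results for spectral estimators have been proved in
other settings. \citet{vr} derive Edgeworth expansions, with their focus on
Gaussian series, and \citet{bbe} give Wasserstein bounds for integrated
periodograms of Gaussian series. \citet{cl} obtain Edgeworth expansions for
block-based estimators in the framework of \citet{gh}, which involves
exponentially decaying dependence and a conditional Cram\'er condition.
\citet{cjms} prove Gaussian approximations for high-dimensional lag window
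estimators under strong mixing. Under polynomially decaying physical
dependence, optimal Berry--Esseen bounds are available for the sample mean
and the studentized mean, see \citet{jirak} and \citet{clz}. We know of no
such bound for $Q_n$.

We prove that, under assumptions weaker than those used for \eqref{e:clt},
\begin{equation}\label{e:intro}
\sup_x\bigl|\PP(2mQ_n/f(0)\le x)-\PP(\chi^2_{2m}\le x)\bigr|
\le C\Bigl(\frac mn+\frac{m^{5/2}}{n^2}\Bigr),\qquad 1\le m<\frac n2 .
\end{equation}
This inequality contains both \eqref{e:clt} and the fixed $m$ limit. It
yields the optimal rate $m^{-1/2}+m^{5/2}/n^2$ in \eqref{e:clt}, and shows
that the chi-square approximation has an error of smaller order than the
normal one when $m=o(n^{2/3})$.

The statistic $2mQ_n/f(0)$ is the squared norm of a sum of $n$ vectors in
dimension $d=2m$, so \eqref{e:intro} is a central limit theorem on centered
balls. For iid vectors in a fixed dimension, \citet{esseen} discovered that
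the rate on such balls is faster than $n^{-1/2}$, and the rate $n^{-1}$ was
proved by \citet{bg} for $d\ge9$ and by \citet{gz} for $d\ge5$. Independent
vectors $\xi_t$ in growing dimension are studied by \citet{fk} and
\citet{nssu}. The latter paper gives bounds in terms of
$d^{-1}\sum_t\E|\xi_t|^4$, which for iid observations has the order $m/n$ of
the first term in \eqref{e:intro}. Our contribution concerns dependent
observations: nonlinear dependence with polynomial decay costs only the bias
term, with no additional moments, no logarithmic factors and no restriction
on the dimension.

The proof borrows several ideas. We approximate by a finitely dependent
series, as in \citet{lw}, and interpolate between it and Gaussian noise
using an expansion of the type developed by \citet{barbour} for independent
variables. The third order term is removed by symmetry, as in
\citet{esseen}, \citet{gpr} and \citet{fk}. Characteristic functions are
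bounded by conditioning on most innovations, cf.\ \citet{jirak}, and then
using the symmetrization of \citet{gotze} and a reduction to random signs,
cf.\ \citet{bg}. Two further devices give the sharp order. We resample
stretches of innovations whose length and number are tuned to the argument
of the characteristic function, and we cut off the test functions at the
level where one observation changes the statistic in \eqref{e:clt} by a unit
amount.

Section~\ref{s:pre} fixes the notation. The theorems are stated in
Section~\ref{s:est} and applied to confidence bounds in Section~\ref{s:app}.
Section~\ref{s:p} contains the proofs.

\section{Preliminaries}\label{s:pre}

\subsection{The long-run variance and the periodogram}

Let $\{X_t\}$ be a stationary series with mean zero and absolutely summable
autocovariances $\gamma(h)$. We write
\[
f(0)=\frac1{2\pi}\sum_{h\in\Z}\gamma(h),\qquad
I_n(\omega_j)=\frac1{2\pi n}\Bigl|\sum_{t=1}^nX_te^{-it\omega_j}\Bigr|^2,
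\qquad \omega_j=\frac{2\pi j}{n}.
\]
Throughout, $1\le m<n/2$. Adding a constant to the data does not change
$Q_n$, so the mean need not be known. The standard normal distribution
function and density are $\Phi$ and $\varphi$.

\subsection{Physical dependence}

For a centered series \eqref{e:shift} with four moments, let $X_{t,\{0\}}$
be $X_t$ with $\eg_0$ replaced by an independent copy. With $\|\cdot\|_p$
denoting the $L^p$ norm, put
\[
\delta_t=\delta_t(X)=\|X_t-X_{t,\{0\}}\|_4,\qquad
\Theta(X)=\sum_{t\ge0}\delta_t(X).
\]
Let $\cP_k\xi=\E[\xi\mid\eg_j,\,j\le k]-\E[\xi\mid\eg_j,\,j<k]$. Then
$\|\cP_0X_t\|_4\le\delta_t$, see \citet{wu}, and
$\gamma(h)=\sum_j\E[\cP_0X_j\,\cP_0X_{j+h}]$. Hence, if $\Theta(X)<\infty$,
\begin{equation}\label{e:cov}
|\gamma(h)|\le\sum_{j\ge0}\delta_j\delta_{j+|h|},\qquad
\sqrt{2\pi f(0)}=\Bigl\|\sum_{j\ge0}\cP_0X_j\Bigr\|_2\le\Theta(X).
\end{equation}

\section{Distribution of the long-run variance estimator}\label{s:est}

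All upper bounds rest on a single assumption.

\begin{assumption}\label{a:1}
The series has the form \eqref{e:shift}, $\E X_0=0$, $\E X_0^4<\infty$,
$f(0)>0$, and $\delta_t\le K(1+t)^{-\eta}$ for all $t\ge0$, where
$K<\infty$ and $\eta>3$.
\end{assumption}

Assumption~1 of \citet{ckm} requires the same decay when all of
$\eg_0,\eg_{-1},\ldots$ are replaced at once. By their Lemma~1, it implies
our condition on $\delta_t$. The converse is false: a linear process with
coefficients $(1+j)^{-a}$ satisfies our condition for $a>3$ and theirs only
for $a>7/2$. The positivity of $f(0)$ is implicit in \eqref{e:clt}.

Define
\[
\Delta_n=\sup_x\Bigl|\PP\Bigl(\frac{2mQ_n}{f(0)}\le x\Bigr)
-\PP(\chi^2_{2m}\le x)\Bigr|,\qquad
\rho=\frac mn+\frac{m^{5/2}}{n^2}.
\]
Our main result is the following inequality.

\begin{theorem}\label{t:main}
Under Assumption~\ref{a:1}, there is a constant $C$, depending only on
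$\eta$ and $K^2/f(0)$, such that $\Delta_n\le C\rho$ for all integers $n$
and $m$ with $1\le m<n/2$.
\end{theorem}

\begin{remark}
The observations may be lattice valued, and $m=1,2$ are allowed. For sums of
iid lattice vectors, the rate $n^{-1}$ on balls can fail in dimensions below
five. That obstruction is absent here because the trigonometric weights vary
with $t$, see Lemma~\ref{l:lin}.
\end{remark}

Theorem~\ref{t:main} determines the rate in \eqref{e:clt}. Put
\[
T_n=\frac{\sqrt m}{f(0)}[Q_n-f(0)],\qquad
\Delta_n^*=\sup_x|\PP(T_n\le x)-\Phi(x)|.
\]

\begin{theorem}\label{t:be}
Under Assumption~\ref{a:1}, for all $1\le m<n/2$,
\begin{gather}
\Delta_n^*\le C\Bigl(\frac1{\sqrt m}+\frac{m^{5/2}}{n^2}\Bigr),\label{e:be}\\
\sup_x\Bigl|\PP(T_n\le x)-\Phi(x)-\frac{1-x^2}{3\sqrt m}\varphi(x)\Bigr|
\le C\Bigl(\frac1m+\rho\Bigr),\label{e:edge}
\end{gather}
where $C$ depends only on $\eta$ and $K^2/f(0)$. If $m\to\infty$ and
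$m=o(n^{2/3})$, then $\sqrt m\,\Delta_n^*\to1/(3\sqrt{2\pi})$.
\end{theorem}

The right-hand side of \eqref{e:be} tends to zero exactly when $m\to\infty$
and $m=o(n^{4/5})$, so Theorem~1 of \citet{ckm} is recovered in its whole
range. The bound is smallest, of order $n^{-1/3}$, for $m\asymp n^{2/3}$.
The next theorem shows that neither the rates nor the moment order can be
improved.

\begin{theorem}\label{t:low}
\textup{(i)} Let the $X_t$ be iid with $\PP(X_t=\pm1)=1/2$. If $m\to\infty$
and $m=o(n)$, then $\liminf_n(n/m)\Delta_n>0$.

\textup{(ii)} Let $X_t=(\eg_t+\eg_{t-1})/2$ with standard normal $\eg_t$.
Then $\Delta_n\ge c\min\{1,m^{5/2}/n^2\}$ for an absolute constant $c>0$.

\textup{(iii)} Let $3<\alpha<4$ and let the $X_t$ be iid and symmetric, with
unit variance and $\PP(|X_t|>x)=x^{-\alpha}$ for large $x$. If
$m=\lfloor n^{2/3}\rfloor$, then $n^{1/3}\Delta_n\to\infty$ and
$n^{1/3}\Delta_n^*\to\infty$.
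\end{theorem}

Parts (i) and (ii) account for the two terms of $\rho$. In \eqref{e:be}, the
first term is attained by Gaussian white noise, and the second by the series
in (ii), because $|\Delta_n-\Delta_n^*|\le Cm^{-1/2}$. By (iii), both bounds
become false if $L^4$ is replaced in Assumption~\ref{a:1} by $L^p$ with any
$p<4$. We make no claim that the condition $\eta>3$ is optimal.

\section{Application to confidence bounds}\label{s:app}

Let $q_p$ and $u_p$ be the $p$th quantiles of $\chi^2_{2m}$ and
$\mathcal N(0,1)$. The two approximations suggest the lower confidence
bounds $2mQ_n/q_p$ and $Q_n/(1+u_p/\sqrt m)$ for $f(0)$. A central limit
theorem cannot distinguish between them, but the results above do.

\begin{theorem}\label{t:ci}
Under Assumption~\ref{a:1}, uniformly in $0<p<1$,
\[
\PP\bigl(f(0)\ge 2mQ_n/q_p\bigr)=p+O(\rho),
\]
whereas, uniformly in $1/2\le p<1$,
\[
\PP\Bigl(f(0)\ge\frac{Q_n}{1+u_p/\sqrt m}\Bigr)
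=p+\frac{1-u_p^2}{3\sqrt m}\varphi(u_p)+O\Bigl(\frac1m+\rho\Bigr).
\]
\end{theorem}

For example, if $m\asymp\sqrt n$ and $p=0.95$, the coverage error is
$O(n^{-1/2})$ for the first bound and of exact order $n^{-1/4}$ for the
second. Upper and two-sided chi-square intervals also have error $O(\rho)$,
by the first formula. No cumulant of the series has to be estimated. The
theorem covers the GARCH$(1,1)$ model with a finite fourth moment and the
stochastic volatility model considered in Section~5 of \citet{ckm}, since
their dependence assumption is verified there for both.

\section{Proofs of the results of Sections \ref{s:est} and \ref{s:app}}
\label{s:p}

We rescale so that $2\pi f(0)=1$. Positive constants $c,C$ may change from
line to line and depend only on $\eta$ and $K$. Put
\[
b=\frac nm,\qquad L=\lceil b^{9/10}\rceil,\qquad
\la=\frac{m^{1/4}}{\sqrt n},\qquad \beta=1+\frac{m^2}{n}.
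\]
Then
\begin{equation}\label{e:scales}
\beta\la^2\le\rho,\qquad n\la^4=1/b\le\rho,\qquad n^2\la^7\le\rho,
\end{equation}
the last because $n^2\la^7$ is the geometric mean of the two terms of
$\rho$. Theorem~\ref{t:main} is trivial if $m>n^{4/5}$ or $n\le C$. In
Sections \ref{ss:aux}--\ref{ss:main} we therefore assume that
$m\le n^{4/5}$ and that $n$, and hence $b\ge n^{1/5}$, is sufficiently
large.

\subsection{Auxiliary lemmas}\label{ss:aux}

For real $t$ and $y\in\R^{2m}$, let
\[
v_t=\sqrt{2/n}\,(\cos t\omega_j,\ \sin t\omega_j)_{j=1}^m\in\R^{2m},
\qquad T(y)=\frac{|y|^2-2m}{2\sqrt m}.
\]
We have $|v_t|^2=2/b$, $\sum_{t=1}^nv_t=0$ and
$\sum_{t=1}^nv_tv_t^\top=\mathrm{Id}$. For a series $W$, write
$S_W=\sum_{t=1}^nW_tv_t$. Then $|S_X|^2=2mQ_n/f(0)$ and $T(S_X)=T_n$. Thus
$\Delta_n$ is the Kolmogorov distance between $T(S_X)$ and $T(Z)$, where $Z$
is standard normal in $\R^{2m}$. By Stirling's formula, the densities of
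$T(Z)$ and $|Z|$ are bounded uniformly in $m$.

For a function $H$ on $\R^{2m}$, put $\partial_tH=\ip{\nabla H}{v_t}$. The
symbol $\partial^p$ stands for any product
$\partial_{t_1}\cdots\partial_{t_p}$ with real $t_i$, and $|H|_p$ is the
supremum of $|\partial^pH(y)|$ over all such products and all $y$. The class
$C_b^p$ consists of the functions with bounded continuous derivatives of
orders $0,\ldots,p$.

Bernstein's inequality for trigonometric polynomials gives
\begin{equation}\label{e:bern}
\|q^{(j)}\|_\infty\le(2\pi/b)^j\|q\|_\infty
\qquad\text{for } q(t)=\ip{y}{v_t}.
\end{equation}
We also use summation by parts in the form
\begin{equation}\label{e:abel}
\sum_{s=k}^{k'}a_sv_s=R(k)v_k+\int_k^{k'}R(x)v_x'\,dx,\qquad
R(x)=\sum_{x\le s\le k'}a_s .
\end{equation}

\begin{lemma}\label{l:ker}
Let $D(h)=\ip{v_{t+h}}{v_t}=(2/n)\sum_{j=1}^m\cos h\omega_j$ and
$\kappa(h)=\min\{1,b/\operatorname{dist}(h,n\Z)\}$.

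\textup{(i)} We have $D(h)\ge1/b$ for $|h|\le b/10$. For real $h,x$ and
$j=0,1,2$,
\[
|D^{(j)}(h)|\le Cb^{-1-j}\kappa(h),\qquad
\sum_{t=1}^n\kappa(t-x)\le Cb\log(2m).
\]

\textup{(ii)} Let $\gamma$ be an even sequence with $\sum_h\gamma(h)=1$ and
$\sum_hh^2|\gamma(h)|\le C$, and put
$\cB=\sum_{t,s=1}^n(\mathbf 1_{t=s}-\gamma(t-s))\partial_t\partial_s$. For
every random vector $V$ and every $H$ with bounded continuous second
derivatives,
\[
|\E\cB H(V)|\le C\beta\sup_{\partial^2}|\E\partial^2H(V)|.
\]
\end{lemma}

\begin{proof}
(i) The lower bound holds because $\cos(\pi/5)>1/2$. By Abel summation,
$|\sum_{l=1}^ml^je^{ilx}|\le m^j\min\{m,2/|\sin(x/2)|\}$, which gives the
bound on $D^{(j)}$. The last bound is a harmonic sum.

(ii) Let $M$ be the supremum and $q_t(s)=\E\partial_t\partial_sH(V)$. This
function has the form in \eqref{e:bern}, so $|q_t''|\le CM/b^2$. Since
$\gamma$ is even and sums to one, Taylor's formula gives
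$|\sum_{h\in\Z}\gamma(h)q_t(t+h)-q_t(t)|\le CM/b^2$. Sum over
$t=1,\ldots,n$. The terms with $t+h\notin[1,n]$ contribute at most
$M\sum_h|h\gamma(h)|$, and $1+n/b^2=\beta$.
\end{proof}

The next lemma is a version of the inequalities of \citet{lxw} with vector
weights.

\begin{lemma}\label{l:mom}
Let $W$ be a centered Bernoulli shift, let $a_1,\ldots,a_n$ be vectors in a
Euclidean space, and put $\sigma^2=\sum_t|a_t|^2$.

\textup{(i)} If the $a_t$ are scalars, then
$\|\sum_ta_tW_t\|_4\le C\Theta(W)\sigma$.

\textup{(ii)} If $\delta_j(W)\le C(1+j)^{-3}$, then, for $x>0$ and in any
dimension,
\[
\PP\Bigl(\Bigl|\sum_ta_tW_t\Bigr|>x\Bigr)
\le Cx^{-4}\sum_t|a_t|^4+Ce^{-cx^2/\sigma^2}.
\]
\end{lemma}

\begin{proof}
(i) By Burkholder's inequality,
$\|\sum_ta_t\cP_{t-j}W_t\|_4\le C\sigma\delta_j(W)$. Sum over $j\ge0$.

(ii) For independent centered vectors $\xi_t$, the Fuk--Nagaev inequality
\[
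\PP\Bigl(\Bigl|\sum\xi_t\Bigr|>x\Bigr)\le Cx^{-4}\sum\E|\xi_t|^4
+C\exp\Bigl(-cx^2\Big/\sum\E|\xi_t|^2\Bigr)
\]
holds with absolute constants. This is the Hilbert space case of the
inequality in Section~3 of \citet{el}. Write $W_t=\sum_{j\ge0}W_{t,j}$,
where
\begin{equation}\label{e:dec}
W_{t,j}=\E[W_t\mid\eg_{t-j},\ldots,\eg_t]
-\E[W_t\mid\eg_{t-j+1},\ldots,\eg_t],\qquad \|W_{t,j}\|_4\le\delta_j(W).
\end{equation}
The $W_{t,j}$ are independent as $t$ runs over a residue class modulo $j+1$.
Apply the inequality to each class with threshold $x_j=x(j+1)^{-5/2}/3$.
Since $\sum_j(j+1)x_j\le x$, the probability in (ii) is at most
\[
C\sum_{j\ge0}\Bigl\{(j+1)^{-2}x^{-4}\sum_t|a_t|^4
+(j+1)e^{-c(j+1)x^2/\sigma^2}\Bigr\}.
\]
This proves (ii) for $x\ge\sigma$. For $x<\sigma$ it is trivial.
\end{proof}

\begin{lemma}\label{l:red}
There is a centered series $Y_t^0=g_L(\eg_t,\ldots,\eg_{t-L})$ with long-run
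variance one and $\delta_j(Y^0)\le2\delta_j(X)$ such that
\[
\Delta_n\le\|\cD\|_\infty+C\rho,\qquad
\cD(x)=\PP(T(S_{Y^0})\le x)-\PP(T(Z)\le x).
\]
\end{lemma}

\begin{proof}
Let $\tilde X_t=\E[X_t\mid\eg_{t-L},\ldots,\eg_t]$, so that
$\delta_j(\tilde X)\le\delta_j(X)$. The terms in \eqref{e:dec} are
martingale differences in $j$, and Burkholder's inequality gives
$\|X_0-\tilde X_0\|_4\le CL^{-5/2}$. Therefore
\[
\Theta(X-\tilde X)\le C\sum_{j\ge0}\min\{(1+j)^{-3},L^{-5/2}\}
\le CL^{-5/3}\le Cb^{-3/2}.
\]
By \eqref{e:cov}, the long-run standard deviation $\tilde\sigma$ of
$\tilde X$ satisfies $|\tilde\sigma-1|\le Cb^{-3/2}$. Put
$Y^0=\tilde X/\tilde\sigma$, $W=X-Y^0$ and $W'=X+Y^0$. Then
$\Theta(W)\le Cb^{-3/2}$, $\Theta(W')\le C$ and
\[
\xi:=T(S_X)-T(S_{Y^0})=\ip{S_W}{S_{W'}}/(2\sqrt m).
\]
Lemma~\ref{l:mom}(i) gives $\|\ip{v_t}{S_W}\|_4\le C\Theta(W)b^{-1/2}$, and
likewise for $W'$. Replacing $\eg_k$ by a copy in one factor at a time, we
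find
\[
\|\cP_k\xi\|_2\le\frac{C}{\sqrt n}\sum_{t=1}^n
\{\delta_{t-k}(W)\Theta(W')+\delta_{t-k}(W')\Theta(W)\},
\]
where $\delta_j=0$ for $j<0$. As
$\sum_k(\sum_{t=1}^n\delta_{t-k})^2\le n\Theta^2$, it follows that
$\operatorname{Var}\xi\le Cb^{-3}$.

By \eqref{e:cov}, the autocovariances of both $X$ and $Y^0$ satisfy the
conditions of Lemma~\ref{l:ker}(ii). With the corresponding operator $\cB$,
the mean of $T(S_X)$ or $T(S_{Y^0})$ is the constant $-\cB T/2$. Since
$|T|_2=2\la^2$, we get $|\E\xi|\le C\beta\la^2\le C\rho$. Chebyshev's
inequality gives $\PP(|\xi-\E\xi|>1/b)\le C/b$. The claim follows because
$T(Z)$ has a bounded density.
\end{proof}

\subsection{Gaussian comparison for smooth functions}\label{ss:comp}

Let the $G_t$ be iid standard normal and independent of the innovations.
Define
\[
Y_t^\theta=Y_t^0\cos\theta+G_t\sin\theta,\qquad S^\theta=S_{Y^\theta}.
\]
Thus $S^{\pi/2}$ has the law of $Z$. From now on, ``the innovation $\eg_t$''
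means the pair $(\eg_t,G_t)$. Each $Y_t^\theta$ is a function of
$\eg_{t-L},\ldots,\eg_t$, the series $Y^\theta$ has long-run variance one,
and $\delta_j(Y^\theta)\le C(1+j)^{-\eta}$. All bounds below are uniform in
$\theta\in[0,\pi/2]$. We abbreviate
\[
Y=Y^\theta,\qquad U=\frac{dY^\theta}{d\theta}=Y^{\theta+\pi/2},\qquad
S=S^\theta,\qquad \bar H(y)=\E H(y+S).
\]
Time indices $t,s,r,s_i$ in sums range over $\{1,\ldots,n\}$.

\begin{lemma}\label{l:exp}
There are numbers $c_\theta(h,h')$, vanishing unless $|h|,|h'|\le3L$, with
$\sum_{h,h'}|c_\theta(h,h')|\le C$ and the following property. Let
$1\le t\le n$, and let $V$ be the sum of $Y_sv_s$ over a set of indices that
includes all $s\in\{1,\ldots,n\}$ with $|s-t|\le4L$. For $H\in C_b^3$, the
quantity
\begin{multline}\label{e:Rdef}
\cR_t(H,V):=\E[U_tH(V)]-\sum_s\E[U_tY_s]\,\E\partial_sH(V)\\
-\sum_{s,r}c_\theta(s-t,r-t)\,\E\partial_s\partial_rH(V)
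\end{multline}
is a finite sum
\begin{equation}\label{e:Rrep}
\cR_t(H,V)=\sum_\alpha\E[w_\alpha\,\partial^3_\alpha H(V+y_\alpha)],
\qquad\sum_\alpha\E|w_\alpha|\le C.
\end{equation}
Here the operators $\partial_\alpha^3$ and the random pairs
$(w_\alpha,y_\alpha)$ do not depend on $H$ or on the index set. The pairs
are functions of the $\eg_k$ with $|k-t|\le4L$ and of auxiliary variables
independent of all innovations.
\end{lemma}

\begin{proof}
The auxiliary variables are an independent copy $\eg^*$ of $\eg_0$ and an
independent $\tau$, uniform on $[0,1]$. Let $\xi^k$ denote $\xi$ with
$\eg_k$ replaced by $\eg^*$, let $\E^*$ integrate out $\eg^*$, and put
\[
W_s^k=Y_s-Y_s^k,\qquad
\Gamma_{s_1\ldots s_j}\xi=\sum_k\cP_k\xi\;\E^*[W_{s_1}^k\cdots W_{s_j}^k].
\]
Suppose $\xi$ depends only on innovations within distance $L'\le3L$ of $t$.
Then only $|k-t|\le L'$ and $|s_i-t|\le L'+L$ contribute to this sum, and
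all variables in it depend only on innovations within distance $L'+L$ of
$t$. For these $k$ we have $V^k=V-\sum_sW_s^kv_s$. Moreover,
$\E[\cP_k\xi\,H(V^k)]=0$, since $V^k$ does not involve $\eg_k$. Hence
$\operatorname{Cov}(\xi,H(V))=\sum_k\E[\cP_k\xi\,(H(V)-H(V^k))]$. For
$p\in\{1,2,3\}$ and $\xi\in L^{4/(4-p)}$, Taylor's formula now gives
\begin{multline}\label{e:step}
\E[\xi H(V)]=\E\xi\,\E H(V)+\sum_{j=1}^{p-1}\frac{(-1)^{j-1}}{j!}
\sum_{s_1,\ldots,s_j}\E[\Gamma_{s_1\ldots s_j}\xi\;
\partial_{s_1}\cdots\partial_{s_j}H(V)]\\
+\sum_{k,s_1,\ldots,s_p}\E\Bigl[\frac{(\tau-1)^{p-1}}{(p-1)!}\,
\cP_k\xi\,W_{s_1}^k\cdots W_{s_p}^k\;
\partial_{s_1}\cdots\partial_{s_p}H\Bigl(V-\tau\sum_sW_s^kv_s\Bigr)\Bigr].
\end{multline}
Apply \eqref{e:step} to $(U_t,H)$ with $p=3$, then to
$(\Gamma_sU_t,\partial_sH)$ with $p=2$, and finally to
$(\Gamma_{sr}U_t,\partial_s\partial_rH)$ and
$(\Gamma_r\Gamma_sU_t,\partial_s\partial_rH)$ with $p=1$. Since
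$\E\Gamma_sU_t=\E[U_tY_s]$, we obtain the representation in \eqref{e:Rrep}
with
\[
c_\theta(s-t,r-t)=\E\Gamma_r\Gamma_sU_t-\tfrac12\E\Gamma_{sr}U_t .
\]
By stationarity, this number depends only on the two differences. It remains
to prove the summability claims.

For a finite set $A\subset\Z$, let
$\mathrm d_A\xi=\sum_{A'\subset A}(-1)^{|A'|}\xi^{A'}$. In $\xi^{A'}$, the
$\eg_k$, $k\in A'$, are replaced by further independent copies $\eg_k'$,
while $\eg^*$ is left unchanged. Put
$\|\xi\|_{a,p}=\sum_{|A|\le a}\|\mathrm d_A\xi\|_p$. The product rule
$\mathrm d_A(\xi\zeta)=\sum_{A'\subset A}\mathrm d_{A'}\xi\,
(\mathrm d_{A\setminus A'}\zeta)^{A'}$ and H\"older's inequality give
\[
\|\xi\zeta\|_{a,p}\le\|\xi\|_{a,p_1}\|\zeta\|_{a,p_2},\qquad
1/p=1/p_1+1/p_2\le1.
\]
We have $\|\mathrm d_A(\xi-\xi^k)\|_p=\|\mathrm d_{A\cup\{k\}}\xi\|_p$,
whether or not $k\in A$. Integrating out variables does not increase
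$\|\mathrm d_A\,\cdot\,\|_p$, and $\cP_k\xi$ is obtained from $\xi-\xi^k$ in
this way. So, for $a\le2$, using stationarity for the second bound,
\[
\sum_k\|\cP_k\xi\|_{a,p}\le6\|\xi\|_{a+1,p},\qquad
\sum_s\|W_s^k\|_{a,4}\le6\|Y_0\|_{3,4}.
\]
Next, $\mathrm d_AY_0=0$ unless $A\subset(-\infty,0]$. There are at most
$(1+j)^2$ such sets with $|A|\le3$ and $\min A=-j$, and each has
$\|\mathrm d_AY_0\|_4\le4\delta_j(Y)$. As $\eta>3$, we get
$\|Y_0\|_{3,4}\le C$, and likewise $\|U_t\|_{3,4}\le C$. Consequently,
\[
\sum_s\|\Gamma_sU_t\|_{2,2}\le C,\qquad
\sum_{s,r}\bigl(\|\Gamma_{sr}U_t\|_{1,4/3}
+\|\Gamma_r\Gamma_sU_t\|_{1,4/3}\bigr)\le C .
\]
The second bound controls $\sum|c_\theta|$. The $L^1$ norms of the weights
in the last sum of \eqref{e:step} add up to at most
$C\|\xi\|_{1,4/(4-p)}$, so the same bounds control
$\sum_\alpha\E|w_\alpha|$.
\end{proof}

The remainder can be localized, with $H$ replaced by its average $\bar H$.

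\begin{lemma}\label{l:loc}
Let $B\subset\{1,\ldots,n\}$ be an interval of at most $L$ integers, and let
$V_B$ be the sum of $Y_sv_s$ over $\operatorname{dist}(s,B)\le5L$. For
$t\in B$ and $H\in C_b^4$,
\[
|\cR_t(H,S)-\cR_t(\bar H,V_B)|\le C\sqrt L\,|H|_4 .
\]
\end{lemma}

\begin{proof}
Let $J=\{k,\ldots,k'\}$ have at most $13L$ elements, and use \eqref{e:abel}
with $a_s=Y_s$. Together with \eqref{e:bern}, it gives
\begin{equation}\label{e:drop}
\sup_y\Bigl|\partial^3H\Bigl(y+\sum_{s\in J}Y_sv_s\Bigr)
-\partial^3H(y)\Bigr|
\le\Bigl(|R(k)|+\frac{2\pi}b\int_k^{k'}|R(x)|\,dx\Bigr)|H|_4 .
\end{equation}
The factor in parentheses is a function of $(Y_s)_{s\in J}$, and its mean is
at most $C\sqrt L$ by Lemma~\ref{l:mom}(i).

Write $S=V_B+V'+V''$, where $V'$ collects the indices with
$5L<\operatorname{dist}(s,B)\le6L$. The $Y_s$ in $V'$ are jointly
independent of $w_\alpha$. By \eqref{e:drop}, deleting $V'$ from
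$\E[w_\alpha\partial_\alpha^3H(S+y_\alpha)]$ costs at most
$C\sqrt L|H|_4\E|w_\alpha|$. The vector $V''$ is independent of
$(w_\alpha,y_\alpha,V_B)$ and can be integrated out. By \eqref{e:drop}
again, $|\E\partial^3H(y+V'')-\partial^3\bar H(y)|\le C\sqrt L|H|_4$ for
every $y$. Take $y=V_B+y_\alpha$ and sum over $\alpha$.
\end{proof}

Define
\[
\cA_\theta=\sum_{t,s,r}c_\theta(s-t,r-t)\,\partial_t\partial_s\partial_r,
\qquad \cR^\theta(F)=\sum_t\cR_t(\partial_tF,S).
\]
By \eqref{e:Rrep} and Lemma~\ref{l:loc},
\begin{equation}\label{e:Rbd}
|\cR^\theta(F)|\le Cn\min\{|F|_4,\ |\bar F|_4+\sqrt L\,|F|_5\}.
\end{equation}

\begin{proposition}\label{p:comp}
Let $F\in C_b^8$. Then
\begin{equation}\label{e:crude}
|\E F(S^\theta)-\E F(Z)|\le C(\beta|F|_2+n|F|_3+n|F|_4).
\end{equation}
If $F$ is even, then
$|\E F(S^0)-\E F(Z)|\le C\sup_{\theta,\vartheta}(\cE_1+\cdots+\cE_5)$, where
\begin{gather*}
\cE_1=\beta\sup_{\partial^2}|\E\partial^2F(S^\theta)|,\qquad
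\cE_2=|\cR^\theta(F)|,\qquad
\cE_3=n\beta\sup_{\partial^5}|\E\partial^5F(S^\theta)|,\\
\cE_4=|\E\cA_\theta\cA_\vartheta F(S^\theta)|,\qquad
\cE_5=n^2(|\bar F|_7+\sqrt L\,|F|_8).
\end{gather*}
\end{proposition}

\begin{proof}
Let $\cB$ be built from the autocovariances $\gamma^0$ of $Y^0$. Since
$\E[U_tY_s]=\sin\theta\cos\theta\,(\mathbf 1_{t=s}-\gamma^0(t-s))$,
\[
\frac{d}{d\theta}\E F(S^\theta)=\sum_t\E[U_t\partial_tF(S^\theta)]
=\sin\theta\cos\theta\,\E\cB F(S^\theta)+\E\cA_\theta F(S^\theta)
+\cR^\theta(F).
\]
Integration, Lemma~\ref{l:ker}(ii) and \eqref{e:Rbd} give \eqref{e:crude}.
If $F$ is even, then $\cA_\vartheta F$ is odd, so $\E\cA_\vartheta F(Z)=0$.
Apply the displayed identity to $\cA_\vartheta F$ and integrate over
$\theta\in[\vartheta,\pi/2]$. This yields
$|\E\cA_\vartheta F(S^\vartheta)|\le C\sup_\theta(\cE_3+\cE_4+\cE_5)$.
Insert this bound in the identity for $F$ and integrate once more.
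\end{proof}

\subsection{Bounds on characteristic functions}\label{ss:cf}

A \emph{stretch} is a set $J=\{k,\ldots,k+\ell-1\}$ with $1\le\ell\le L$ and
$1\le k\le n-2L$. Let $Y_t^J$ be $Y_t$ with the innovations in $J$ replaced
by independent copies, and put
\[
W_t^J=Y_t-Y_t^J,\quad R_J(x)=\sum_{t\ge x}W_t^J,\quad
\zeta_J=R_J(k),\quad \xi_J=\sum_tW_t^Jv_t .
\]
Note that $W_t^J=0$ unless $k\le t\le k+2L$, and that the law of $\zeta_J$
does not depend on $k$.

Consider a family of stretches whose starting points are at least $4L$
apart. The sequences $W^J$ are then independent, and each $Y_t$ involves at
most one stretch. Take independent symmetric signs $\tau_J$ and resample the
stretches with $\tau_J=-1$. This preserves the law of the innovations, so
\begin{equation}\label{e:signs}
S\overset{d}{=}S^*+\frac12\sum_J\tau_J\xi_J,\qquad
S^*=S-\frac12\sum_J\xi_J,
\end{equation}
where the signs are independent of $S^*$ and of all $W^J$.

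\begin{lemma}\label{l:str}
\textup{(i)} If $|a_t|\le1+(t-k)/\ell$ for $t\ge k$, then
$\|\sum_ta_tW_t^J\|_4\le C\sqrt\ell$.

\textup{(ii)} There are constants $c_1,C_1>0$ such that, with probability at
least $c_1$,
\begin{equation}\label{e:good}
\tfrac12\sqrt\ell\le|\zeta_J|\le C_1\sqrt\ell\quad\text{and}\quad
\int_k^{k+2L}|R_J(x)|\,dx\le C_1L\sqrt\ell .
\end{equation}
\end{lemma}

\begin{proof}
(i) The terms with $t\in J$ contribute at most $C\sqrt\ell$ by
Lemma~\ref{l:mom}(i). For $t=k+\ell-1+h$, $h\ge1$, we have $|a_t|\le2+h$ and
$\|W_t^J\|_4\le\sum_{j\ge h}\delta_j(Y)\le Ch^{1-\eta}$. These terms
contribute at most $C$.

(ii) By \eqref{e:cov}, the variables $M_j=\sum_{t=j}^{j+L}\cP_jY_t$,
$j\in J$, are orthonormal. As $Y_t^J$ does not involve $\eg_j$, we have
$\E[Y_t^JM_j]=0$, and thus $\E[\zeta_JM_j]=\E M_j^2=1$. Bessel's inequality
gives $\E\zeta_J^2\ge\ell$. By (i), $\|R_J(x)\|_4\le C\sqrt\ell$ for all
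$x$. The Paley--Zygmund inequality shows that
$\PP(|\zeta_J|\ge\sqrt\ell/2)\ge2c_1$ for some $c_1>0$. By Markov's
inequality, the upper bounds in \eqref{e:good} fail with probability at most
$c_1$ if $C_1$ is large.
\end{proof}

We call a stretch \emph{good} if \eqref{e:good} holds. The next two lemmas
serve wide and narrow frequency bands, respectively. The dividing point is
\[
m_*=(\log n)^{210}.
\]

\begin{lemma}\label{l:quad}
If $m\ge m_*$ and $|u|\le b$, then
\[
\sup_y|\E e^{iuT(y+S)}|\le C\exp(-c\min\{u^2,\log^2n\}).
\]
\end{lemma}

\begin{proof}
Let $u\ne0$, $u_0=\min\{|u|,\log n\}$ and $p=bu_0/|u|\in[1,b]$. Choose
\[
\ell=\min\{L,\lfloor p\rfloor\},\qquad q=\lceil c_1p/(1000\ell)\rceil,
\qquad\text{so that}\quad cp\le q\ell\le2p .
\]
Starting at $1$, lay out $m$ consecutive windows of $\lfloor b/10\rfloor$
integers. From the beginning of each window, place $\lfloor b/(50L)\rfloor$
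stretches of length $\ell$ with starting points $4L$ apart. By Hoeffding's
inequality, every window contains at least $c_1b/(200L)\ge2q$ good
stretches, outside an event of probability
$me^{-cb/L}\le Ce^{-c\log^2n}$. Condition on everything in \eqref{e:signs}
except the signs, and suppose that this exceptional event does not occur. In
each window select $q$ good stretches as rows and $q$ others as columns.
Condition also on the signs of the unselected stretches.

Let $\tau$ and $\tau'$ be the vectors of row and column signs. The phase
$uT(y+S^*+\frac12\sum\tau_J\xi_J)$ has the form
\[
\phi_1(\tau)+\phi_2(\tau')+\tau^\top M\tau',\qquad
M_{JJ'}=\frac{u}{4\sqrt m}\ip{\xi_J}{\xi_{J'}} .
\]
For good stretches starting at $k$ and $k'$, formula \eqref{e:abel},
Lemma~\ref{l:ker}(i) and \eqref{e:good} give
\[
|\ip{\xi_J}{\xi_{J'}}-\zeta_J\zeta_{J'}D(k-k')|
\le C\ell Lb^{-2}\kappa(k-k').
\]
Here we used that $\kappa(h')\le2\kappa(h)$ if $|h-h'|\le b$. It follows
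that $|\ip{\xi_J}{\xi_{J'}}|\le C\ell\kappa(k-k')/b$, and that
$|\ip{\xi_J}{\xi_{J'}}|\ge\ell/(8b)$ if $J$ and $J'$ lie in the same window.
The absolute row and column sums of $M$ are therefore at most
\[
C\frac{|u|}{\sqrt m}\,\frac{q\ell}{b}\log m
\le C\frac{u_0\log m}{\sqrt m}\le\frac12 ,
\]
so $\|M\|_{\rm op}\le1/2$. The Hilbert--Schmidt norm satisfies
$\|M\|_{\rm HS}^2\ge cu^2(q\ell/b)^2\ge cu_0^2$.

Let $\sigma$ be the difference of two independent copies of $\tau'$. With
expectations taken over the signs, the Cauchy--Schwarz inequality gives
\[
\bigl|\E e^{i(\phi_1+\phi_2+\tau^\top M\tau')}\bigr|^2
\le\E_\tau\bigl|\E_{\tau'}e^{i(\phi_2+\tau^\top M\tau')}\bigr|^2
\le\E\prod_J|\cos(M\sigma)_J|\le\E e^{-|M\sigma|^2/2},
\]
because $|(M\sigma)_J|\le1$. The Hanson--Wright inequality, Theorem~1.1 of
\citet{rv}, bounds $\PP(|\sigma^\top A\sigma-\E\sigma^\top A\sigma|>x)$ by
$2\exp(-c\min\{x^2/\|A\|_{\rm HS}^2,x/\|A\|_{\rm op}\})$. Take $A=M^\top M$
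and note that $\E|M\sigma|^2=2\|M\|_{\rm HS}^2$. We get
$\PP(|M\sigma|^2<\|M\|_{\rm HS}^2)\le2\exp(-c\|M\|_{\rm HS}^2)$. Hence
$\E e^{-|M\sigma|^2/2}\le3e^{-cu_0^2}$.
\end{proof}

\begin{lemma}\label{l:lin}
If $m<m_*$, $u\in\R^{2m}$ and $|u|\le n^{4/3}$, then
\[
|\E e^{i\ip uS}|\le\exp(-c\min\{|u|^2/m,\ b^{1/10}\}).
\]
\end{lemma}

\begin{proof}
Let $u\neq0$, $q(x)=\ip u{v_x}$ and $M=\|q\|_\infty$. Since
$\sum_tq(t)^2=|u|^2$, we have $M^2\ge|u|^2/n$. Also
$M\le|u|\sqrt{2/b}=o(b)$, uniformly in $u$ and $m$. Put
\[
\ell=\min\{L,\lceil M^{-2}\rceil\},\qquad
a_0=\min\{M,1/(C_1\sqrt\ell)\},\qquad \nu=a_0\sqrt\ell .
\]
Then $\nu\ge c\min\{M\sqrt L,1\}$. For a stretch of length $\ell$, let
$\phi(a)=\E|\sin(a\zeta_J/2)|$. By Lemma~\ref{l:str}, $\phi$ is Lipschitz
with constant $C\sqrt\ell$, and $\phi(a_0)\ge c\nu$. Moreover,
$\phi(a_0)\le\phi(a)+\phi(a+a_0)$ for every $a$. So every interval of length
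$a_0$ has a subinterval of length $ca_0$ on which $\phi\ge c\nu$.

The function $q$ has mean zero over a period, so its range contains $[0,M]$
or $[-M,0]$. Thus $\phi\ge c\nu$ on a part of this range of measure at least
$cM$. Since $|q'|\le2\pi M/b$, the set of $x\in[0,n]$ with
$\phi(q(x))\ge c\nu$ has measure at least $cb$. It therefore contains at
least $cb/L$ points of $[1,n-3L]$ that are at least $4L$ apart. For each
such $x$, take the stretch $J$ of length $\ell$ starting at
$\lceil x\rceil$. Lemma~\ref{l:str}(i), applied to a multiple of
$q(t)-q(x)$, gives
\[
\E|\ip u{\xi_J}-q(x)\zeta_J|\le CM\ell^{3/2}/b=o(\nu).
\]
Indeed, if $M\le1$, then $\nu\ge cM\sqrt\ell$ and $\ell/b\to0$. If $M>1$,
then $\ell=1$, $\nu\ge c$ and $M/b\to0$. It follows that
$\E|\sin(\ip u{\xi_J}/2)|\ge c\nu$. By \eqref{e:signs}, the independence of
the $\xi_J$ and the inequality $|\cos a|\le1-\frac12\sin^2a$,
\[
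|\E e^{i\ip uS}|\le\prod_J\E|\cos(\ip u{\xi_J}/2)|\le\exp(-c\nu^2b/L).
\]
Finally, $\nu^2b/L\ge c\min\{M^2b,b/L\}\ge c\min\{|u|^2/m,b^{1/10}\}$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}\label{ss:main}

By Lemma~\ref{l:red}, it suffices to show that $\|\cD\|_\infty\le C\rho$.
Fix a smooth function $\chi_0:\R\to[0,1]$ that equals one on
$(-\infty,1/2]$ and zero on $[1,\infty)$.

The operator $\cA_\theta\cA_\vartheta$ is a weighted sum over two triples of
indices. If one index of a triple is fixed, the absolute weights of that
triple sum to at most $C$. Hence, by Lemma~\ref{l:ker}(i),
\begin{equation}\label{e:cross}
\sum|c_\theta||c_\vartheta|\,\kappa(t-x)\le Cn^2\,\frac{\log(2m)}m ,
\end{equation}
where the sum is over all six indices, $t$ is one of them, and $x$ is either
a fixed number or an index of the other triple.

\begin{proof}[\sc Proof for $m\ge m_*$]
\emph{Step 1: smoothing.} Let $\cK$ be an even Schwartz function whose
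Fourier transform takes values in $[0,1]$, equals one on $[-1,1]$ and
vanishes outside $[-2,2]$. Put $\cK_n(x)=\cK(x\log n)\log n$. Let
$\mathcal V_b$ be the Fej\'er probability density with characteristic
function $(1-|u|/b)_+$. Since $T(Z)$ has a bounded density, the smoothing
lemma, Lemma~1 in Section~XVI.3 of \citet{feller}, gives
$\|\cD\|_\infty\le2\|\cD*\mathcal V_b\|_\infty+C/b$. The Fourier transform
of $(\cD-\cD*\cK_n)*\mathcal V_b$ is supported in $\log n\le|u|\le b$. By
Lemma~\ref{l:quad} with $\theta=0$ and $\theta=\pi/2$, it is bounded there
by $Ce^{-c\log^2n}/|u|$. Therefore
\[
\|\cD\|_\infty\le2\|\cD*\cK_n\|_\infty+C/b .
\]
Fix $x_0$ and let $\psi(x)=\int_{-\infty}^{x_0-x}\cK_n$. Then
$\cD*\cK_n(x_0)=\E\psi(T(S^0))-\E\psi(T(Z))$, and, for $0\le j\le8$,
\begin{equation}\label{e:psi}
\|\psi^{(j)}\|_\infty\le C\log^jn,\qquad
\sup_y|\E\psi^{(j)}(T(y+S))|\le C .
\end{equation}
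For $j\ge1$, the second bound follows from Lemma~\ref{l:quad}, because the
Fourier transform of $\psi^{(j)}$ is bounded by $|u|^{j-1}$ and vanishes for
$|u|>2\log n$.

\emph{Step 2: a cutoff.} Put $z_x(y)=\ip y{v_x}/(\la\sqrt m)$. By
Lemma~\ref{l:ker}(i),
\begin{equation}\label{e:z}
\partial_xT=\la z_x,\qquad
\partial_tz_x=\frac{D(t-x)}{\la\sqrt m},\qquad
|\partial_tz_x|\le C\la\kappa(t-x).
\end{equation}
Let $\cX=\{jb/7:1\le j\le7m\}$. By \eqref{e:bern} and periodicity,
$\sup_{x\in\R}|z_x|\le2\max_{x\in\cX}|z_x|$. We have
$z_x(S)=\sum_ta_tY_t$ with $\sum a_t^2=2/\sqrt m$ and $|a_t|\le2\la$, hence
$\sum a_t^4\le8/n$. Lemma~\ref{l:mom} gives
\begin{equation}\label{e:ztail}
\|z_x(S)\|_4\le Cm^{-1/4},\qquad
\PP\Bigl(\max_{x\in\cX}|z_x(S)|>r\Bigr)
\le\frac{Cm}{nr^4}+Cme^{-cr^2\sqrt m}.
\end{equation}
In particular, the event $\Omega=\{\max_{x\in\cX}|z_x(S)|>1\}$ has
probability at most $Cm/n$. Define
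\[
\Psi=\sum_{x\in\cX}(|z_x|-1)_+^{12},\qquad\chi=\chi_0(\Psi),\qquad
F=\chi\,\psi(T).
\]
The function $F$ is even and belongs to $C_b^8$. On the support of $\chi$ we
have $\Psi\le1$ and $\sup_x|z_x|\le4$. Outside $\Omega$, $\chi(S)=1$ and all
derivatives of $\chi$ vanish at $S$. Thus
$|\E F(S)-\E\psi(T(S))|\le Cm/n$, and it remains to show that each $\cE_j$
in Proposition~\ref{p:comp} is at most $C\rho$.

\emph{Step 3: derivatives of $F$.} Let
$N(y)=(\sum_{x\in\cX}z_x(y)^{12})^{1/12}$. By \eqref{e:z},
$N(v_t)\le C\la$. We claim that
\begin{equation}\label{e:N}
\E\min\{1,N(S)\}\le Cm^{-1/30}\le C(\log n)^{-7}.
\end{equation}
Take $r=m^{-1/20}$ in \eqref{e:ztail}. Since $m/n\le m^{-1/4}$, the
probability there is at most $Cm^{-1/20}$. On the complementary event,
$N(S)^{12}\le r^8\sum_{x\in\cX}z_x(S)^4$, and the last sum has mean at most
$C$. This proves \eqref{e:N}.

For $1\le j\le8$, H\"older's inequality bounds the $j$th derivative of
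$\Psi$ in directions $y_1,\ldots,y_j$ by $C\prod_iN(y_i)$ on $\{\Psi\le1\}$.
By the chain rule, the same bound holds everywhere for $\chi$. As $T$ is
quadratic, $\partial_{t_1}\cdots\partial_{t_p}F$ is a sum of a bounded
number of terms $a\,\psi^{(j)}(T)$, $0\le j\le p$. In each term, some
indices (possibly none) differentiate $\chi$, the others are divided into
singletons and pairs, and
\begin{equation}\label{e:term}
a=(\text{$\chi$ or a derivative of $\chi$})
\prod_{\text{singletons }t}\la z_t
\prod_{\text{pairs }(t,s)}\frac{D(t-s)}{\sqrt m}.
\end{equation}
Hence $|a|\le C\la^p$ for $p\le8$. For $p\le7$, the derivative of $a$ in
direction $y'$ is at most $C\la^pN(y')$ in absolute value, so
$|a(y+S)-a(y)|\le C\la^p\min\{1,N(S)\}$. Replacing $a(y+S)$ by $a(y)$ and
using \eqref{e:psi} and \eqref{e:N}, we obtain
\[
|\bar F|_p\le C\la^p\quad(p\le7),\qquad |F|_p\le C\la^p\log^pn\quad(p\le8).
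\]
Also $\sqrt L\,\la\log^8n\le m^{-1/4}\log^8n\le1$. By \eqref{e:Rbd} and
\eqref{e:scales},
\[
\cE_1+\cE_2+\cE_5\le C(\beta\la^2+n\la^4+n^2\la^7)\le C\rho .
\]

\emph{Step 4: the terms $\cE_3$ and $\cE_4$.} If $p=5$, every term
\eqref{e:term} contains a derivative of $\chi$ or a singleton. By
\eqref{e:ztail},
\[
\cE_3\le Cn\beta\la^5(m/n+m^{-1/4})\log^5n
\le C\beta\la^2\sqrt{m/n}\,\log^5n\le C\rho .
\]
For $\cE_4$, fix a pattern in \eqref{e:term} with $p=6$, and let $A$ be the
sum of $c_\theta c_\vartheta\,a(S)$ over the two triples. Its contribution
to $\cE_4$ is at most $C\log^6n\,\E|A|$. There are four cases.

(a) \emph{Some index $t$ differentiates $\chi$.} Each term in the chain rule
contains a derivative of $\Psi$, of order at most six, that involves
$\partial_t$. Hence, by \eqref{e:z},
\[
|a|\le C\la^6\sum_{x\in\cX}w_x\kappa(t-x),\qquad
w_x=(|z_x|-1)_+^6\,\mathbf 1_{\Psi\le1}.
\]
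Since $\sum w_x^2\le1$, we have $\sum w_x(S)\le\sqrt{7m}\,\mathbf 1_\Omega$.
By \eqref{e:cross},
\[
\E|A|\le Cn^2\la^6\,\frac{\log m}{\sqrt m}\,\frac mn
=C\,\frac{m^2\log m}{n^2}.
\]
In the other cases, $\chi$ is not differentiated.

(b) \emph{Some pair joins the two triples.} Then \eqref{e:cross} gives
$|A|\le Cn^2\la^6m^{-1}\log m$.

(c) \emph{No pair joins the triples, but one triple contains a pair.} The
third index of that triple is a singleton, and $A$ is $\chi(S)$ times the
product of the sums over the two triples. Fix the differences of the indices
within that triple. The weight and the pair factor are then constant, and
the singleton runs over $\{1,\ldots,n\}$ with at most $6L$ points omitted.
As $\sum_{t=1}^nz_t=0$, the sum over this triple is $O(L\la^3)$ on the
support of $\chi$. Thus $|A|\le CnL\la^6\le Cn^2\la^6/m$.

(d) \emph{All six indices are singletons.} Bound two of the factors $|z_t|$
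by $4$ and use \eqref{e:ztail} for the other four. This gives
$\E|A|\le Cn^2\la^6/m$.

Since $n^2\la^6=m^{3/2}/n$ and $\log^7n\le\sqrt m$, the four cases yield
\[
\cE_4\le C\Bigl(\frac{m^2}{n^2}+\frac{\sqrt m}{n}\Bigr)\log^7n\le C\rho .
\]
All bounds are uniform in $x_0$, so $\|\cD\|_\infty\le C\rho$.
\end{proof}

\begin{proof}[\sc Proof for $m<m_*$]
\emph{Step 1: smoothing.} Let $\mathbb B(r)$ be the centered ball of radius
$r$ in $\R^{2m}$. Put $\epsilon=n^{-5/4}$ and
$H_r(y)=\PP(y+\epsilon Z\in\mathbb B(r))$. We have
$\PP(\epsilon|Z|>1/n)\le1/n$ and $\PP(|S|>n-1)\le Cm/n^2$. As $|Z|$ has a
bounded density,
\[
\|\cD\|_\infty\le\sup_{0<r\le n}|\E H_r(S^0)-\E H_r(Z)|+C/n .
\]
Fix $r\le n$ and put $R=m\log n$. Let $\cK$ be the de la Vall\'ee Poussin
kernel with Fourier transform
\[
\hat\cK=\mathbf 1_{\mathbb B((2m+1)R)}*\mathbf 1_{\mathbb B(2mR)}
\big/\operatorname{vol}\mathbb B(2mR).
\]
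Then $0\le\hat\cK\le1$, $\hat\cK=1$ on $\mathbb B(R)$, and $\hat\cK=0$
outside $\mathbb B((4m+1)R)$. The Cauchy--Schwarz inequality and
Plancherel's theorem give $\int|\cK|\le(1+1/(2m))^m\le2$. The function
$F=H_r*\cK$ is even. By Bernstein's inequality for bounded functions with
bounded spectrum,
\begin{equation}\label{e:mu}
|F|_p\le2\mu^p\quad(p\ge0),\qquad\mu=(4m+1)R\sqrt{2/b}=n^{-1/2+o(1)} .
\end{equation}
Fourier inversion gives
\[
|\E H_r(S)-\E F(S)|\le(2n)^{2m}\int_{|u|>R}
e^{-\epsilon^2|u|^2/2}\,|\E e^{i\ip uS}|\,du .
\]
Split the integral at $|u|=n^{4/3}$ and use Lemma~\ref{l:lin} on the inner
part. The right-hand side is at most
$e^{Cm\log n}(e^{-cm\log^2n}+e^{-n^{1/6}/4})\le1/n$. So it suffices to bound
the $\cE_j$ for this $F$. As $\beta\le2$, \eqref{e:mu} shows at once that
$\cE_3+\cE_5\le n^{-3/2+o(1)}\le\rho$.

\emph{Step 2: the average $\bar F$.} Let $F_0(y)=\E H_r(y+Z)$. For $p\le6$,
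Fourier inversion gives
\[
|\E\partial^pF(y+Z)-\partial^pF_0(y)|
\le(2n)^{2m}\int_{|u|>R}|u|^pe^{-|u|^2/2}\,du\le n^{-10}.
\]
Applying \eqref{e:crude} to $\partial^pF(y+\cdot)$, we conclude that
\begin{equation}\label{e:F0}
|\bar F-F_0|_p\le Cn\mu^{p+3}+n^{-10}\le n^{-p/2-1/3},\qquad p\le6 .
\end{equation}
Now $F_0(y)$ is a value of the noncentral $\chi^2_{2m}$ distribution
function with noncentrality $\nu=|y|^2/(1+\epsilon^2)$. That law has
characteristic function $(1-2iu)^{-m}\exp\{iu\nu/(1-2iu)\}$, and the
exponential has modulus at most one. By the inversion formula, the $j$th
derivative of the distribution function in $\nu$, $1\le j\le6$, is bounded
by $C\int|u|^{j-1}(1+4u^2)^{-(m+j)/2}du\le Cm^{-j/2}$. Therefore
\begin{equation}\label{e:rad}
F_0(y)=\psi(|y|^2/\sqrt m)\quad\text{with}\quad
\sup_{x\ge0}|\psi^{(j)}(x)|\le C,\quad 0\le j\le6 .
\end{equation}
In particular, $|\partial^2F_0(0)|\le C\la^2$. Since
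$\E\partial^pF(S)=\partial^p\bar F(0)$, \eqref{e:F0} gives
$\cE_1\le C\rho$. Next, $\partial^6F_0(0)$ is $8\psi'''(0)$ times the sum,
over all pairings of the six indices, of $\prod D(t-s)/\sqrt m$. Every
pairing has a pair that joins the two triples. By \eqref{e:cross} and
\eqref{e:F0},
\[
\cE_4\le Cn^2\la^6\,\frac{\log(2m)}m+Cn^{-4/3}\le C\,\frac mn .
\]

\emph{Step 3: the term $\cE_2$.} Divide $\{1,\ldots,n\}$ into at most $2n/L$
intervals $B$ of at most $L$ integers. For $t\in B$, Lemma~\ref{l:loc},
\eqref{e:Rrep} and \eqref{e:F0} give
\[
|\cR_t(\partial_tF,S)-\cR_t(\partial_tF_0,V_B)|
\le C(\sqrt L\,\mu^5+n^{-7/3})\le Cn^{-2}\le C\la^4 .
\]
Write $F_0=F_1+F_2$, where $F_1(y)=F_0(y)\chi_0(|y|^2/\sqrt m)$. By
\eqref{e:rad}, $F_1$ is a function of $m^{-1/4}y$ whose derivatives of order
at most four in unit directions are bounded by $C$. As
$m^{-1/4}|v_t|=\sqrt2\la$, we get $|F_1|_p\le C\la^p$ for $p\le4$, and so
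$|\cR_t(\partial_tF_1,V_B)|\le C\la^4$.

The function $F_2$ and its derivatives vanish for $|y|^2\le\sqrt m/2$. By
\eqref{e:rad}, $|\nabla F_2(y)|\le C|y|/\sqrt m$. By \eqref{e:mu},
\eqref{e:F0} and the bound on $F_1$, $|F_2|_2+|F_2|_3\le C\mu^2$. Put
$M=\max\{|V_B|,|\sum_{t\in B}U_tv_t|\}$. Summing the definition
\eqref{e:Rdef} over $t\in B$, we obtain
\[
\Bigl|\sum_{t\in B}\cR_t(\partial_tF_2,V_B)\Bigr|
\le\frac C{\sqrt m}\E\bigl[M^2\mathbf 1_{M^2>\sqrt m/2}\bigr]
+CL\mu^2\,\PP(M^2>\sqrt m/2).
\]
Here $L\mu^2\le1$. For $x\ge1/2$, Lemma~\ref{l:mom}(ii) gives
\[
\PP(M>x)\le CLb^{-2}x^{-4}+Ce^{-cx^2b/L}\le CLb^{-2}x^{-4},
\]
because $b/L\ge b^{1/10}/2$. The sum over $B$ is therefore at most
$CLb^{-2}/m=CL\la^4$. Adding over all intervals gives
$\cE_2\le Cn\la^4\le C\rho$, and Theorem~\ref{t:main} follows.
\end{proof}

\subsection{Proofs of Theorems \ref{t:be}, \ref{t:low} and \ref{t:ci}}

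\begin{proof}[\sc Proof of Theorem \ref{t:be}]
The variable $T(Z)$ is a standardized sum of $m$ iid standard exponential
variables, whose third cumulant is $2$. By the classical Edgeworth
expansion, see Section~XVI.4 of \citet{feller},
\[
\sup_x\Bigl|\PP(T(Z)\le x)-\Phi(x)-\frac{1-x^2}{3\sqrt m}\varphi(x)\Bigr|
\le\frac Cm .
\]
With Theorem~\ref{t:main}, this gives \eqref{e:edge}. Bound \eqref{e:be}
follows because $m/n$ is the geometric mean of $m^{-1/2}$ and $m^{5/2}/n^2$.
If $m=o(n^{2/3})$, then $\sqrt m\,\rho\to0$. The last claim now follows from
$\sup_x|1-x^2|\varphi(x)=1/\sqrt{2\pi}$.
\end{proof}

\begin{proof}[\sc Proof of Theorem \ref{t:low}]
In all three examples, $2\pi f(0)=1$. We use the relations
\begin{gather}
|\E\psi(T(S_X))-\E\psi(T(Z))|\le\Delta_n\int|\psi'|,\label{e:test}\\
T(y+xv_t)=T(y)+x\ip y{v_t}/\sqrt m+\la^2x^2.\label{e:one}
\end{gather}

(i) Let $\psi(x)=e^{-x^2/2}$,
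$V_t=\sum_{s<t}X_sv_s+\sum_{s>t}G_sv_s$ and $q_t(x)=\E\psi(T(V_t+xv_t))$. By
Khintchine's inequality,
$\|\ip{V_t}{v_t}/\sqrt m\|_6\le Cn^{-1/2}=o(\la)$. Hence \eqref{e:one} gives
$|q_t^{(j)}(x)|\le C\la^j(1+|x|^j)$ for $j\le6$, and
$q_t^{(4)}(0)=12\la^4\E\psi''(T(V_t))+o(\la^4)$, uniformly in $t$. The first
five moments of $X_t$ and $G_t$ agree, except that $\E X_t^4-\E G_t^4=-2$.
By Taylor's formula,
\[
\E q_t(X_t)-\E q_t(G_t)=-\la^4\,\E\psi''(T(V_t))+o(\la^4).
\]
The same replacement argument, applied to $\psi''$, shows that
$\E\psi''(T(V_t))=\E\psi''(T(Z))+O(n\la^4+\la)$. This tends to
$\int\psi''\varphi=-2^{-3/2}$, uniformly in $t$. Summing over $t$, we get
$\E\psi(T(S_X))-\E\psi(T(Z))\sim2^{-3/2}m/n$. Now use \eqref{e:test}.

(ii) The vector $S_X$ has the law of $\Sigma^{1/2}Z$, where
$\Sigma\le\mathrm{Id}$ because the spectral density is at most $1/(2\pi)$.
From $\gamma(0)=1/2$ and $\gamma(\pm1)=1/4$,
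\[
\operatorname{tr}(\mathrm{Id}-\Sigma)
=m-\Bigl(1-\frac1n\Bigr)\sum_{j=1}^m\cos\omega_j\ge c\,\frac{m^3}{n^2}.
\]
Thus $\xi=T(Z)-T(\Sigma^{1/2}Z)$ is a nonnegative quadratic form in $Z$,
with $\E\xi\ge cm^{5/2}/n^2$ and $\E\xi^2\le3(\E\xi)^2$. The Paley--Zygmund
inequality gives $\PP(\xi\ge\E\xi/2)\ge1/12$, whereas
$\PP(|T(Z)|>5)\le1/25$. By \eqref{e:test} with $\psi=\Phi$,
\[
\Delta_n\ge\E[\Phi(T(Z))-\Phi(T(Z)-\xi)]\ge c\min\{1,\E\xi\}.
\]

(iii) Here $\la\sim n^{-1/3}$. Let $V_t=S_X-X_tv_t$. Then $T(V_t)$ is the
sum of $\la^2(\sum_{s\ne t}X_s^2-n)$ and a centered off-diagonal form with
variance at most one. The first term tends to zero in probability by the
Marcinkiewicz--Zygmund law, since $\E|X_0|^3<\infty$. Hence $T(V_t)$ is
bounded in probability, uniformly in $t$. Let $p_n=\PP(\la|X_0|>\log n)$ and
\[
A_t=\bigl\{\la|X_t|>\log n,\ \ X_t\ip{V_t}{v_t}\ge0,\ \
T(V_t)\ge-\tfrac12\log^2n\bigr\}.
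\]
By symmetry and independence, $\PP(A_t)\ge p_n/4$ for large $n$, and
$\PP(A_t\cap A_s)\le p_n^2$ for $s\ne t$. By \eqref{e:one},
$T_n>\frac12\log^2n$ on $A_t$. Since
$np_n\sim n^{1-\alpha/3}(\log n)^{-\alpha}\to0$, Bonferroni's inequality
gives $\PP(T_n>\frac12\log^2n)\ge np_n/5$ for large $n$. The corresponding
tail probabilities of $T(Z)$ and $\mathcal N(0,1)$ are $o(1/n)$, the former
because $\sup_m\E e^{T(Z)/2}<\infty$. Finally, $n^{4/3}p_n\to\infty$ because
$\alpha<4$.
\end{proof}

\begin{proof}[\sc Proof of Theorem \ref{t:ci}]
The two events are $\{2mQ_n/f(0)\le q_p\}$ and $\{T_n\le u_p\}$. Apply
Theorem~\ref{t:main} to the first and \eqref{e:edge} to the second.
\end{proof}

\end{document}
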